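# On Finite Bases of Nonblocking Supervisors Optimally Resilient to Sensor Attacks with Unbounded Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient supervisors for discrete event systems are usually synthesized after the damage and the attacker's goal have been fixed. We show that this order can be reversed when the attacker can insert arbitrarily long strings of observable events. From a finite, partially observed plant alone, one can compute a finite set of finite-state nonblocking supervisors. For every damage criterion, this set contains a supervisor of least worst-case risk among all deterministic nonblocking supervisors, including those with infinite memory. Synthesis therefore reduces to evaluating finitely many given supervisors. In this attack model we decide the existence of a supervisor resilient to smart strong attacks with regular damage, or to smart weak attacks with context-free or Petri net damage. We also compute exactly the least achievable damage probability of a stochastic plant against a fully observing attacker. The set has doubly exponential size under full observation and triply exponential size under partial observation, and both heights are necessary. The insertion assumption cannot be dropped. With any fixed insertion bound, or with one protected event on a cycle, an optimal supervisor may not exist and the probabilistic synthesis problem is undecidable.

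## 1 Introduction

A supervisor in the Ramadge–Wonham framework [2] knows its plant only through reported events. An attacker who rewrites these reports can make the supervisor issue ordinary commands at the wrong plant states. If the rewritten reports still look like a normal run, the attack is covert, or *smart*. The designer's problem is to choose a supervisor that does its job in normal operation and gives such an attacker as little as possible.

One line of research fixes an attack model and a specification language, and seeks a supervisor that enforces the specification under attack [3, 4, 5]. Existence conditions for nonblocking control of this kind appear in [6]. A second line fixes the supervisor and synthesizes a covert attack. Attacks with bounded alterations are treated in [7], attacks with unbounded insertion in [8], and attacks that maximize the probability of damage in [9].

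Designing a supervisor against all covert attacks adds a quantifier to the second problem. Lin, Zhu and Su [10] search through supervisors of increasing size and test them with an attack synthesis procedure. Their search has no stopping rule when no resilient supervisor exists. Su [1] proved that existence is decidable for smart weak sensor attacks with a known insertion bound and a regular damage language. His *risky pairs* match the command sequences that an attacker needs with those that a supervisor can supply. Tai, Lin and Su [11] later proved decidability for behaviour-preserving supervisors under covert actuator attacks.

These decision procedures start from a finite automaton for the damage, and they depend on the attacker's goal. They do not address damage that involves an unbounded count. Nor do they say which supervisor is best when some probability of damage is unavoidable. A change of threat requires a new synthesis, and often a new decidability proof.

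In this paper we study the supply side of Su's relation on its own. We assume that the attacker can forge observable events and that no bound on the length of an insertion is known. Our first contribution is an exact condition for one supervisor to be at least as safe as another under every such threat. Our second and main contribution is that the nonblocking supervisors of a finite plant have a **finite computable basis** for this comparison. Each of them is matched or improved, under all threats at once, by a finite-state member of the basis. Resilient synthesis is therefore decidable whenever the attackability of a given finite-state supervisor is decidable. Our third contribution consists of new decidability results derived from the basis, lower bounds on its size, and an undecidability result showing that the insertion assumption is needed. We know of no earlier threat-independent reduction of this kind. It concerns a different attack class from the fixed-bound result of [1] and does not replace that result.

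We use the obligation sets of Miyano and Hayashi [12], which also occur in partial-observation games [13], and the positional determinacy of parity games [17]. Our compression of strategies is related in spirit to the persistent strategies of Marcinkowski and Truderung [14]. Those preserve a given winning condition, whereas ours must preserve a condition and also be reproducible by an attack on the original strategy.

Section 2 gives an example and Section 3 the model. Section 4 compares supervisors, Section 5 constructs the basis, and Section 6 treats decidability. Section 7 concludes. The longer proofs are in the Appendix.

## 2 A motivation example – detours of a navigator

Consider a variant of the GPS spoofing scenario of [1]. A car can drive ahead ($a$), circle a block ($c$), turn left ($l$) or turn right ($r$). All four events are controllable and observable, and the car starts at junction 0.

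| Junction | Possible manoeuvres |
|---|---|
| 0 | $a$ to junction 1 |
| 1 | $c$ to junction 1; $l$ to junction 2; $r$ to junction 3 |
| 2 | $a$ to the destination; $l$ to trap L |
| 3 | $a$ to the destination; $r$ to trap R |

A navigator that announces one manoeuvre at a time has infinitely many correct plans, namely $ac^jla$ and $ac^jra$ for $j\ge0$. Which is safest depends on the threat. Under the plan $ala$, a spoofer can withhold the report of the left turn, so that "turn left" stays active and the car enters trap L. The plan $ara$ is exposed to trap R instead.

One comparison needs no knowledge of the threat. Against the plan $ac^jla$, the spoofer can report $j$ laps as soon as the car reaches junction 1. The navigator then behaves exactly as under $ala$. Anything that can be done to $ala$ can thus be done to $ac^jla$. The two plans $ala$ and $ara$ include a safest one for every notion of harm.

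Cutting out loops is not enough in general. With uncontrollable events and unending tasks, a supervisor is an infinite tree. A finite-state replacement has cycles, and these may let the attacker repeat commands that the original issues only once. The replacement must also remain nonblocking. Section 5 resolves both difficulties.

## 3 A smart sensor attack model

### 3.1 Preliminaries on supervisory control

Let $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ be a finite alphabet, split into controllable and uncontrollable events, and into observable and unobservable events. We write $s\le t$ if $s$ is a prefix of $t$, and $\overline L$ for the prefix closure of $L$. Let $P_o$ be the natural projection onto $\Sigma_o^*$. The set of commands is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$. The plant is a finite deterministic automaton $G=(X,\Sigma,\xi,x_0,X_m)$, with closed language $L(G)$ and marked language $L_m(G)$.

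A *supervisor* is any map $V:\Sigma_o^*\to\Gamma$. It is deterministic, but its memory is unrestricted. The language $L(V/G)$ contains $\epsilon$, and
$$s\sigma\in L(V/G)\iff s\in L(V/G),\quad s\sigma\in L(G),\quad \sigma\in V(P_o(s)).$$
The supervisor is *nonblocking* if $L(V/G)=\overline{L(V/G)\cap L_m(G)}$.

The supervisor raises an alarm $\bot$ on any observation that is impossible in normal operation, which is the test used for risky pairs in [1]. Its *monitored map* is
$$\hat V(t)=\begin{cases}V(t)&\text{if }t\in P_o(L(V/G)),\\ \bot&\text{otherwise.}\end{cases}$$
We identify supervisors with the same monitored map. A supervisor is *finite-state* if a finite Moore machine computes $\hat V$. State counts omit the absorbing alarm state.

### 3.2 Attacks and threats

The attacker observes a set $\Sigma_a\subseteq\Sigma$, with projection $P_a$. An *attack* is a map $A:\Sigma_a^*\to\Sigma_o^*$ with $A(\epsilon)=\epsilon$ and $A(s)\le A(s\sigma)$. The supervisor receives only the output of $A$, and it receives each new piece before the plant moves again. When $\Sigma_o\not\subseteq\Sigma_a$, this describes a spoofer who overrides the genuine signal.

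An attack is *$n$-bounded* if it outputs at most $n$ events per input event. It is *regular* if a finite deterministic transducer computes it. It *respects* a set $\Sigma_p\subseteq\Sigma_o\cap\Sigma_a$ of protected events if $s$ and $A(s)$ always have the same projection onto $\Sigma_p^*$.

The plant is driven by the *attacked map* $W=\hat V\circ A$. The language $L(W/G)$ is defined like $L(V/G)$, using the command $W(P_a(s))$ and reading $\bot$ as $\Sigma_{uc}$.

**Definition 1** (after [1]). The attack is *covert* if $W(P_a(s))\ne\bot$ for all $s\in L(W/G)$. Given $L_{dam}\subseteq L(G)$, a covert attack is

- a *smart weak attack* if $L(W/G)\cap L_{dam}\ne\varnothing$;
- a *smart strong attack* if $L(W/G)=\overline{L(W/G)\cap L_{dam}}$.

A supervisor is *resilient* to a kind of attack if it admits no attack of that kind. □

Both notions depend only on $W$. This is the only property of them that we need.

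**Definition 2.** A *threat* is a pair $(\mathcal A,J)$. Here $\mathcal A$ is a nonempty set of attacks over a common $\Sigma_a$, and $J$ is an arbitrary function from maps $\Sigma_a^*\to\Gamma\cup\{\bot\}$ to $[-\infty,\infty]$. The *risk* of $V$ is
$$\rho(V)=\sup_{A\in\mathcal A}J(\hat V\circ A).\qquad\square$$

If $J$ is the indicator of either notion in Definition 1, then $\rho(V)=0$ expresses resilience. The function $J$ may also be a probability or a long-run cost. It may allow for actuator tampering, for attacks that risk detection, or for true dynamics that differ from $G$. It cannot charge the attacker for the number of forged events.

**Problem 1.** Given $G$, find a finite set of nonblocking supervisors that contains one of least risk for every threat with unbounded insertion. □

## 4 A sufficient and necessary condition for one supervisor to be safer than another

We first make "unbounded insertion" precise.

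**Definition 3.** Let $F\subseteq\Sigma_o$. An *$F$-insertion* is a map $I:\Sigma_o^*\to\Sigma_o^*$ such that
$$I(\epsilon)=\epsilon,\qquad I(t\sigma)\in I(t)\,\sigma F^*.$$
A threat is *$F$-closed* if $I\circ A\in\mathcal A$ for every $A\in\mathcal A$ and every $F$-insertion $I$. We write $S\preceq_F V$ if $\hat S=\hat V\circ I$ for some $F$-insertion $I$. □

A threat that allows all attacks over $\Sigma_a$ is $F$-closed for every $F$. A threat that allows exactly the attacks respecting $\Sigma_p$ is $F$-closed whenever $F\cap\Sigma_p=\varnothing$. In Section 2 we had $ala\preceq_{\{c\}}ac^jla$.

**Theorem 1.** For supervisors $S$ and $V$, we have $S\preceq_F V$ if and only if $\rho(S)\le\rho(V)$ for every $F$-closed threat. □

*Proof.* If $\hat S=\hat V\circ I$, then $\hat S\circ A=\hat V\circ(I\circ A)$ for each $A\in\mathcal A$. Every attacked map of $S$ is therefore an attacked map of $V$, so $\rho(S)\le\rho(V)$.

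Conversely, let $\mathcal A$ be the set of $F$-insertions. It contains the identity and is closed under composition. Let $J(W)=1$ if $W=\hat S$, and $J(W)=0$ otherwise. Then $\rho(V)\ge\rho(S)=1$, which says that $S\preceq_FV$. ∎

**Remark 1.** If $S$ and $V$ are finite-state, then $I$ can be taken regular. Consider the pairs of machine states reached by $t$ in $S$ and by $I(t)$ in $V$, and fix one such $t$ for each pair. On input $\sigma$, output the suffix that extends $I(t)$ to $I(t\sigma)$. This leads to another such pair, and the two states of every pair have equal outputs. Hence the comparison of finite-state supervisors remains valid when only regular attacks are admitted.

A weak form of finiteness already follows from order theory. Laver's labelled version [16] of Nash-Williams' theorem [15] implies the following. Rooted trees of height at most $\omega$, labelled from a finite set, are well-quasi-ordered by embeddings that preserve labels and the ancestor relation. In particular, every set of such trees has a finite subset such that each tree in the set admits an embedding of a member of the subset.

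**Proposition 1.** Let $\mathcal V$ be any nonempty set of supervisors of a possibly infinite plant over $\Sigma$. Some finite subset of $\mathcal V$ contains a member of least risk in $\mathcal V$ for every threat that allows all attacks over its $\Sigma_a$. □

*Proof.* View each $\hat V$ as a labelling of the tree $\Sigma_o^*$, with an extra mark on the root. An embedding $h$ of $\hat S$ into $\hat V$ fixes $\epsilon$, preserves prefixes, and satisfies $\hat S=\hat V\circ h$. Then $h\circ A$ is an attack whenever $A$ is, so $\rho(S)\le\rho(V)$. The quoted theorem gives the finite subset. ∎

Proposition 1 provides no algorithm and no size bound, and its supervisors need not be finite-state. For finite plants we now obtain all three by a direct argument.

## 5 A finite basis of nonblocking supervisors

We describe correctness in normal operation by a game in which no attacker appears.

A *game* has a finite set of vertices, each with an integer priority, and a finite set of moves. A move $m$ has a source vertex, a command $\gamma(m)$, a set $E(m)\subseteq\Sigma_o$ of possible observations, and a successor vertex $\delta(m,\sigma)$ for each $\sigma\in E(m)$.

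A *strategy from $q$* is a nonempty prefix-closed set $T\subseteq\Sigma_o^*$ whose nodes $t$ are labelled by moves $\mu(t)$. The *vertex of $t$* is the source of $\mu(t)$. We require that:

- the root has vertex $q$;
- for $t\in T$, we have $t\sigma\in T$ exactly when $\sigma\in E(\mu(t))$, and then $t\sigma$ has vertex $\delta(\mu(t),\sigma)$.

The strategy is *winning* if, on every infinite branch, the largest priority seen infinitely often is even. Its *output* maps $t\in T$ to $\gamma(\mu(t))$ and all other strings to $\bot$. Its *size* is its number of distinct labelled subtrees. A strategy of finite size is thus a machine with that many states.

**Definition 4.** A set $\mathcal V$ of supervisors of $G$ is a *regular requirement* if its monitored maps are exactly the outputs of the winning strategies from a vertex $q_0$ of a given game. We require that no move leads to $q_0$, which can be arranged by copying that vertex. □

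**Proposition 2.** The nonblocking supervisors of $G$ form a regular requirement. Its game is computable and has at most $3^{|X|}$ vertices, or at most $2|X|+1$ if $\Sigma_o=\Sigma$. □

**Remark 2.** Nonblockingness can be combined with any property of the labelled tree $\hat V$ that is definable in monadic second-order (MSO) logic. An example is $L_{\min}\subseteq L(V/G)\subseteq L_{\max}$ with regular bounds. The resulting set of trees is accepted by a nondeterministic parity tree automaton [18]. Take its states as vertices. As moves, take its transitions that read a command, each paired with a set $E$ such that the all-$\bot$ tree is accepted in every direction outside $E$.

Let $\Sigma_\circ$ be the set of observable events that label a transition on a cycle of $G$, and put
$$\kappa(k)=k!\,(|\Sigma_o|+1)^k.$$
The following is our main result.

**Theorem 2.** Let $G$ be a finite plant, and let $\mathcal V$ be a regular requirement whose game has $N$ vertices. One can compute a finite set $\mathcal B\subseteq\mathcal V$ of supervisors, each with at most $\kappa(N)$ states, such that
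$$(\forall V\in\mathcal V)\ (\exists S\in\mathcal B)\quad S\preceq_{\Sigma_\circ}V.\qquad\square$$

We call $\mathcal B$ a *basis*. The proof moves forward in the tree of $V$ to a region where every behaviour that is still available remains available as long as the current vertex can recur. By inserting events, an attacker can reproduce these behaviours in any order, so a finite-state supervisor built from them supplies nothing new. Leaving the region rules out one vertex for good, which allows an induction.

Theorems 1 and 2 together solve Problem 1.

**Corollary 1.** If $\mathcal V\ne\varnothing$, then for every $\Sigma_\circ$-closed threat,
$$\inf_{V\in\mathcal V}\rho(V)=\min_{S\in\mathcal B}\rho(S).$$
Consider any family of $\Sigma_\circ$-closed threats for which the resilience of a given finite-state supervisor is decidable. Then the existence of a resilient supervisor in $\mathcal V$ is decidable, and one can be constructed when it exists. □

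In particular, the memory needed for resilience is bounded independently of the damage language. Protected events are permitted as long as they lie on no cycle of $G$.

There are at most $(|\Gamma|(s+1)^{|\Sigma_o|})^s$ supervisors with at most $s$ states. For nonblocking supervisors over a fixed alphabet, this gives
$$|\mathcal B|\le 2^{2^{O(|X|\log|X|)}}\ \text{ under full observation},\qquad |\mathcal B|\le 2^{2^{2^{O(|X|)}}}\ \text{ in general}.$$
Neither height can be reduced, even for the simplest threats.

**Theorem 3.** Take $\Sigma_a=\Sigma_o$. Call a set of nonblocking supervisors *sufficient* if it contains one resilient to smart weak attacks for every finite damage language that admits such a nonblocking supervisor. Over a fixed alphabet, there are fully observed plants whose sufficient sets all have $2^{2^{\Omega(|X|)}}$ members. There are also partially observed plants whose sufficient sets all have $2^{2^{2^{\Omega(\sqrt{|X|})}}}$ members. □

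## 6 Decidability of the existence of resilient and optimal supervisors

We apply Corollary 1 to three kinds of threat. The third uses a stochastic model of the kind studied in [9]. A *stochastic plant* has a positive rational weight on each transition and a set $X_d$ of damage states. The next event is drawn among those that are defined and enabled, with probability proportional to its weight. The run stops if there is none. The *damage risk* is obtained by letting $J$ be the probability of visiting $X_d$ if the attack is covert, and $0$ otherwise.

**Theorem 4.** Let $G$ be finite, and let $\mathcal V$ be a nonempty regular requirement, for example nonblockingness. Allow all attacks over $\Sigma_a$, with no insertion bound and no protected events.

1. Let $\Sigma_a=\Sigma_o$. One can compute regular languages $K_1,\dots,K_m$ with the following property. For every language $L_{dam}\subseteq L(G)$, some $V\in\mathcal V$ is resilient to smart weak attacks if and only if $K_i\cap L_{dam}=\varnothing$ for some $i$. This is decidable when $L_{dam}$ is context-free or a Petri net reachability language.
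2. For any $\Sigma_a$ and regular $L_{dam}$, it is decidable whether some $V\in\mathcal V$ is resilient to smart strong attacks. This remains true if the attacker can also overwrite commands on a given set of controllable events.
3. Let $G$ be stochastic and $\Sigma_a=\Sigma$. The least damage risk over $\mathcal V$ is attained and rational. It can be computed, together with a finite-state supervisor that attains it.

The answers are unchanged if only finite-state supervisors and regular attacks are admitted. □

The supervisor may have partial observation in all three parts, and the same basis serves all three.

**Remark 3.** For weak attacks, an insertion bound sometimes offers no protection. Suppose that an uncontrollable observable event, such as a periodic status report, is self-looped at every plant state, and that inserting it preserves membership in $L_{dam}$. A long forgery can then be spread over occurrences of this event, one symbol at a time. For such plants, part 1 also holds for $n$-bounded attacks, for every $n\ge1$.

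In general, restricting insertion changes the problem substantially.

**Theorem 5.** Let $\Sigma_a=\Sigma_o=\Sigma$, and restrict the attacks in either of two ways:

1. to $n$-bounded attacks, for any fixed $n\ge1$;
2. to attacks, with no insertion bound, that respect one protected event, which may lie on a cycle.

In each case it is undecidable whether a stochastic plant has a finite-state nonblocking supervisor with damage risk below $1/4$. In each case there is also a plant for which the infimum of the damage risk over nonblocking supervisors is not attained. □

Thus Corollary 1 fails under either restriction. Both restrictions let a supervisor force the attacker to use a long command sequence in full and in order, so sequences of every length can matter.

## 7 Conclusions

When an attacker can insert arbitrarily long strings of the observable events on the plant's cycles, a finite plant has a finite computable set of nonblocking supervisors that contains an optimal one for every threat. The choice of a supervisor then reduces to the analysis of attacks on given supervisors. With all events forgeable, this yields decision procedures for strong attacks and for weak attacks with nonregular damage. It also yields an exact optimum for the probability of damage against a fully observing attacker.

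The complete basis is necessarily large, and enumerating it need not be the fastest way to handle a single threat. Finding plant classes with small bases is a natural next step. It also remains open whether the finite sets of Proposition 1 are computable for the nonblocking supervisors of fully observed pushdown plants.

## Appendix

### 1. Proof of Proposition 2

For $Y\subseteq X$, let $U_\gamma(Y)$ be the set of states reachable from $Y$ by strings in $(\gamma\cap\Sigma_{uo})^*$. For $\sigma\in\Sigma_o$, put $\mathrm{Post}_{\gamma,\sigma}(Y)=\xi(U_\gamma(Y),\sigma)$ if $\sigma\in\gamma$, and $\mathrm{Post}_{\gamma,\sigma}(Y)=\varnothing$ otherwise. Call $x$ *finished under $\gamma$* if $U_\gamma(\{x\})$ meets $X_m$.

The vertices are the pairs $(B,O)$ with $O\subseteq B\subseteq X$ and $B\neq\varnothing$, together with a copy $q_0$ of $(\{x_0\},\varnothing)$. The priority is $2$ if $O=\varnothing$ and $1$ otherwise.

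A move from $(B,O)$ chooses a command $\gamma$, which determines $E=\{\sigma\mid \mathrm{Post}_{\gamma,\sigma}(B)\ne\varnothing\}$. It also chooses sets $O_\sigma\subseteq\mathrm{Post}_{\gamma,\sigma}(B)$ for $\sigma\in E$. Its $\sigma$-successor is $(\mathrm{Post}_{\gamma,\sigma}(B),O_\sigma)$. Put $D=O$ if $O\ne\varnothing$, and $D=U_\gamma(B)$ otherwise. The move must satisfy two conditions:

- (i) every unfinished $x\in U_\gamma(B)$ has $\mathrm{Post}_{\gamma,\sigma}(\{x\})\ne\varnothing$ for some $\sigma\in E$;
- (ii) every unfinished $x\in D$ has $\mathrm{Post}_{\gamma,\sigma}(\{x\})\cap O_\sigma\ne\varnothing$ for some $\sigma\in E$.

There are $3^{|X|}$ vertices. Under full observation only singletons $B$ are reachable, which leaves $2|X|+1$.

Let $V$ be a supervisor. Put $B_\epsilon=\{x_0\}$ and $B_{t\sigma}=\mathrm{Post}_{V(t),\sigma}(B_t)$. By induction, $U_{V(t)}(B_t)$ is the set of states reached by strings of $L(V/G)$ with projection $t$. Call $(x,t)$ a *pair* if $x$ is in this set. Its successors are the pairs $(x',t\sigma)$ with $x'\in\mathrm{Post}_{V(t),\sigma}(\{x\})$. It is finished if $x$ is finished under $V(t)$. Let $d(x,t)$ be the least number of successor steps to a finished pair. Then $V$ is nonblocking exactly when $d$ is finite on all pairs.

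Take a winning strategy from $q_0$, and let $V$ issue its commands. The strategy's tree is $P_o(L(V/G))$, so its output is $\hat V$. Suppose that some pair has $d=\infty$. It is unfinished, and all its successors have $d=\infty$. By (i), there is an infinite sequence of such pairs along a branch. This branch meets a node with $O=\varnothing$, where the state of the pair belongs to $D$. From that pair, (ii) produces an infinite sequence of pairs with $d=\infty$ whose states lie in the $O$-components. The corresponding branch eventually has only priority $1$, a contradiction. So $V$ is nonblocking.

Conversely, let $V$ be nonblocking. Label $P_o(L(V/G))$ from the root down, using the command $V(t)$ at $t$. Condition (i) holds. For each unfinished $x\in D$, choose a successor $(x',t\sigma)$ whose $d$-value is smaller by one, and put $x'$ in $O_\sigma$. Put nothing else in these sets. Then (ii) holds, and the maximum of $d$ over $D$ strictly decreases at each step to a node with $O\ne\varnothing$. Every infinite branch therefore has $O=\varnothing$ infinitely often, so the strategy wins. ∎

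### 2. Proof of Theorem 2

We use the positional determinacy of finite parity games, due to Emerson and Jutla and to Mostowski (see [17]). If a winning strategy from $q$ exists, then there is one whose move at each node depends only on the vertex of that node.

For a strategy $T$, let $F(T)$ be the set of events that occur in some string $w$ such that two nodes $u$ and $uw$ have the same vertex. An *embedding* of a strategy $(T',\mu')$ into $(T,\mu)$ is a map $h:T'\to T$ such that
$$\mu(h(t))=\mu'(t),\qquad h(\epsilon)\in F(T)^*,\qquad h(t\sigma)\in h(t)\,\sigma\,F(T)^*.$$

**Lemma 1.** Let $(T,\mu)$ be a winning strategy from $q$ in which at most $k$ vertices occur. Then some winning strategy from $q$ of size at most $\kappa(k)$ embeds into it.

*Proof.* We use induction on $k$. Write $F=F(T)$, and call a node with vertex $q$ a *$q$-node*. Let $C$ be the set of prefixes of $q$-nodes. Since the root is a $q$-node, we have $C\subseteq F^*$.

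*Step 1: exits.* An *exit* is a node $v\sigma\in T\setminus C$ with $v\in C$. The subtree at an exit is winning and does not contain the vertex $q$. By induction, choose a winning strategy $S_{v\sigma}$ of size at most $\kappa(k-1)$, from the vertex of $v\sigma$, with an embedding $h_{v\sigma}$ into that subtree. This embedding inserts only events of $F$. When $k=1$ there are no exits, so no induction hypothesis is needed.

*Step 2: a stable region.* The *type* $\theta(v)$ of a node $v\in C$ consists of the move $\mu(v)$ and the partial map $\sigma\mapsto S_{v\sigma}$, defined where $v\sigma$ is an exit. There are finitely many types, because there are finitely many strategies of bounded size. For a $q$-node $u$, put
$$\Theta(u)=\{\theta(v)\mid v\in C,\ u\le v\}.$$
Fix a $q$-node $u$ for which $|\Theta(u)|$ is least, and let $C_0=\{v\in C\mid u\le v\}$. We claim:

> (∗) For every $v\in C_0$ and every $\theta\in\Theta(u)$, some node in $C_0\cap vF^*$ has type $\theta$.

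Indeed, $v$ is a prefix of a $q$-node $u'$. Since $u\le u'$, we have $\Theta(u')\subseteq\Theta(u)$, and minimality gives equality. So some $v'\in C$ with $u'\le v'$ has type $\theta$. It lies in $C_0$, and it lies in $vF^*$ because $C\subseteq F^*$.

*Step 3: an auxiliary game.* Keep the vertices and priorities, and take $\Theta(u)$ as the set of moves. A type has the source and the successors of its underlying move, but its exit events are removed from the possible observations. The tree $C_0$, rooted at $u$ and labelled by types, is a strategy from $q$ in this game. It wins, because its infinite branches are tails of branches of $T$. Hence there is a positional winning strategy from $q$. Let $\pi(p)\in\Theta(u)$ be its choice at each vertex $p$ that it reaches.

*Step 4: the small strategy.* Define a strategy $S$ from $q$ in the original game. In its first phase, at vertex $p$, it plays the move underlying $\pi(p)$. On a non-exit event it stays in this phase. On an exit event $\sigma$ it switches permanently to the strategy that $\pi(p)$ assigns to $\sigma$.

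An infinite branch either stays in the first phase and wins by Step 3, or ends in a winning exit strategy. So $S$ wins. Its size is at most
$$k+k|\Sigma_o|\,\kappa(k-1)\le\kappa(k).$$

*Step 5: the embedding.* We map each first-phase node with vertex $p$ to a node of $C_0$ of type $\pi(p)$. For the root, choose any node of $C_0$ of type $\pi(q)$. It lies in $F^*$. Now suppose that $h(t)=v$ has been chosen for a first-phase node $t$, and let $\sigma\in E(\mu(v))$.

- If $\sigma$ is not an exit event of $\theta(v)$, then $v\sigma\in C_0$. By (∗), we can choose $h(t\sigma)\in C_0\cap v\sigma F^*$ of the required type.
- If $\sigma$ is an exit event, then the subtree of $S$ at $t\sigma$ is $S_{v\sigma}$. For its nodes $t'$, put $h(t\sigma t')=v\sigma\,h_{v\sigma}(t')$.

The resulting map is an embedding. ∎

We now prove the theorem. Enumerate the strategies from $q_0$ of size at most $\kappa(N)$. Keep the winning ones, namely those in which the largest priority on every reachable cycle is even. Let $\mathcal B\subseteq\mathcal V$ be the set of supervisors given by their outputs.

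Let $V\in\mathcal V$, and take a winning strategy $T$ from $q_0$ with output $\hat V$. Lemma 1 gives a winning strategy $T'$, with output $\hat S$ for some $S\in\mathcal B$, and an embedding $h:T'\to T$. Only the root has vertex $q_0$, so $h(\epsilon)=\epsilon$.

If $t\in T'$ and $t\sigma\notin T'$, then $h(t)\sigma\notin T$, since $t$ and $h(t)$ carry the same move. For such $t$ and $\sigma$, extend $h$ by $h(t\sigma t')=h(t)\sigma t'$ for all $t'\in\Sigma_o^*$. The extended map is an $F(T)$-insertion, and $\hat S=\hat V\circ h$.

It remains to show that $F(T)\subseteq\Sigma_\circ$. Let $u$ and $uw$ have the same vertex, with $w\ne\epsilon$. Replacing the subtree at $uw$ by the subtree at $u$ gives a winning strategy that contains $uw^2$. Repeating this finitely often gives one that contains $uw^{|X|}$. Its output is the monitored map of a supervisor of $G$, so $uw^{|X|}\in P_o(L(G))$. On a plant path with this projection, two of the states reached after observing $u,uw,\dots,uw^{|X|}$ coincide. Every event of $w$ therefore lies on a cycle of $G$. ∎

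### 3. Proof of Theorem 3

Let $g,c_0,c_1,d_0,d_1$ be controllable and $u_0,u_1$ uncontrollable, all of them observable. For $p\ge1$, the automaton $G_p$ has states $i\in\mathbb Z_p$, starts at $0$, and has transitions
$$i\xrightarrow{g}i'\xrightarrow{u_b}(i,b)\xrightarrow{c_b}i+1\qquad(b=0,1).$$
At $i=p-1$, both $d_0$ and $d_1$ lead to a terminal state, which is the only marker state. At every other $i$ they lead to an unmarked terminal state. Thus $G_p$ has $O(p)$ states.

For full observation, take $G=G_{k+1}$. For partial observation, let $G$ first enter one of $G_1,\dots,G_j$, choosing $G_p$ by the string $e^{p-1}e'$ of uncontrollable unobservable events. In this case put $k=\operatorname{lcm}(1,\dots,j)-1$. Then $|X|=O(j^2)$, and $k=2^{\Omega(j)}$ by Chebyshev's estimate.

For $w\in\{0,1\}^*$, let $R_w$ be the concatenation of the rounds $gu_bc_b$ over the letters $b$ of $w$. In both plants, $k$ is the least number of rounds after which $d_0$ and $d_1$ are certain to reach a marker state.

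For each function $f:\{0,1\}^k\to\{0,1\}$, define the finite language
$$L_f=\{s\in L(G)\mid P_o(s)\in\{R_wg,\ R_wd_{1-f(w)}\}\text{ for some }w\in\{0,1\}^k\}.$$
Let $V_f$ enable $g$ at the start of each of the first $k$ rounds, $c_b$ after $u_b$, and $d_{f(w)}$ after $R_w$ with $|w|=k$. It enables no other controllable events. This supervisor is nonblocking.

It is also resilient for $L_f$. Along a run under a covert attack, the forged observations are increasing prefixes of a single string $R_vd_{f(v)}$. Controllable events are therefore enabled one at a time, in the order
$$g,\ c_{v_1},\ g,\ c_{v_2},\ \dots,\ g,\ c_{v_k},\ d_{f(v)},$$
although entries may be skipped or held. A string of $L_f$ has $2k+1$ controllable events, and no two consecutive ones are equal. They would have to form this entire list, contrary to the definition of $L_f$.

Conversely, let $V$ be nonblocking and resilient for $L_f$. The identity attack is covert, so $L(V/G)\cap L_f=\varnothing$. Before $k$ rounds are complete, nonblockingness forces $V$ to disable $d_0$ and $d_1$ at the start of each round, to enable $g$, and to complete the round. Hence every $R_w$ with $|w|=k$ can be observed. There $V$ must disable $g$ and $d_{1-f(w)}$, and so must enable $d_{f(w)}$.

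Thus $V$ determines $f$, and a sufficient set has at least $2^{2^k}$ members. ∎

### 4. Proof of Theorem 4

By Corollary 1, it suffices to evaluate each $S\in\mathcal B$. We show in each case that regular attacks achieve the risk of any finite-state supervisor, which also proves the last sentence of the theorem. For states of the Moore machine of $S$, write $z\leadsto z'$ if some string, possibly empty, leads from $z$ to $z'$. Fix one such string for each pair.

(1) Build a nondeterministic automaton on the pairs $(x,z)$ with $z$ not the alarm state. It starts at the pair of initial states, and all its states accept. At $(x,z)$ it can read any $\sigma$ that is defined at $x$ and enabled at $z$, and it moves to $(\xi(x,\sigma),z')$. Here $z'=z$ if $\sigma$ is unobservable. Otherwise $z'$ is any non-alarm state with $z\leadsto z'$. Let $K_S$ be its language.

Every string generated under a covert attack belongs to $K_S$. Conversely, take an accepting path for a string $s$. Let the attack output the connecting strings of this path while its input follows $P_o(s)$, and output nothing afterwards or after a deviation. This attack is regular, never causes an alarm, and permits $s$. This is the argument behind the risky pairs of [1].

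Hence $S$ is resilient exactly when $K_S\cap L_{dam}=\varnothing$. Context-free languages and Petri net reachability languages are effectively closed under intersection with regular languages. Their emptiness problems are decidable, in the second case by [19].

(2) An attack labels each node $s$ of the tree $\Sigma_a^*$ with the state reached by $A(s)$, and this labelling determines the attacked map. The labellings that arise are exactly those with the initial state at the root and with $z\leadsto z'$ along every edge. Actuator tampering is a second labelling, by the set of overwritable events that the attacker enables.

The closed loop is a graph on triples consisting of a plant state, a state of a complete deterministic automaton for $L_{dam}$, and a tree node. Its edges are determined by the labels, and each edge stays at a node or moves to a child. Reachability in this graph is MSO-definable, using one set variable for each pair of automaton states. So are the two conditions that no reachable triple carries an alarm, and that a damage triple is reachable from every reachable triple.

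By Rabin's theorems [18], satisfiability of an MSO formula over labelled trees is decidable, and a satisfiable formula has a finite-state model. Such a model yields a regular attack through the fixed connecting strings.

(3) Form a finite Markov decision process. At $(x,z)$, chance selects an event under the command of $z$ and updates $x$. The attacker then selects a non-alarm state $z'$ with $z\leadsto z'$. Since $\Sigma_a=\Sigma$, covert attacks give deterministic history-dependent policies of this process, and conversely, with the same probability of visiting $X_d$.

In a finite Markov decision process with rational probabilities, the maximal reachability probability is rational, is computable by linear programming, and is attained by a memoryless deterministic policy [20]. Such a policy is a regular attack. Taking the minimum over $\mathcal B$ completes the proof. ∎

### 5. Proof of Theorem 5

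A probabilistic automaton has a finite state set $Y$, an initial state $y_0$, accepting states $Y_f$, and a rational stochastic matrix $M_a$ for each letter $a$ of an alphabet $\Lambda$. Let $\mathrm{acc}(w)$ be the probability that it accepts $w$. It is undecidable whether $\mathrm{acc}(w)>1/2$ for some $w$ [21, 22].

*The plant.* Put $H=2n+1$ in case 1 and $H=3$ in case 2. The controllable events are the pairs $(a,i)$ with $a\in\Lambda\cup\{\#\}$ and $i\in\mathbb Z_H$. The uncontrollable events are $\alpha,\beta,\tau$ and the elements of $Y$. In case 2, the protected event is $\tau$. For $a\in\Lambda$, the transitions are
$$x_0\xrightarrow{\alpha}s_0,\qquad s_i\xrightarrow{(a,i)}s_i'\xrightarrow{\tau}s_{i+1},\qquad s_i\xrightarrow{(\#,i)}\mathsf{ok},$$
$$x_0\xrightarrow{\beta}(y_0,0),\qquad (y,i)\xrightarrow{(a,i)}(y,a,i)\xrightarrow{\tilde y}(\tilde y,i)'\xrightarrow{\tau}(\tilde y,i+1).$$
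The transition labelled $\tilde y$ has weight $M_a(y,\tilde y)$ and is omitted if this is zero. All other weights are $1$. From $(y,i)$, the event $(\#,i)$ leads to $\mathsf{ok}$ if $y\in Y_f$, and to $\mathsf{dam}$ otherwise. Both of these states are terminal. The marker states are $\mathsf{ok}$ and the states $(y,i)$, and $X_d=\{\mathsf{dam}\}$.

*From a word to a supervisor.* For $w=a_1\cdots a_m$, put $a_{m+1}=\#$. Say that a supervisor is at *position $j$* when it has received exactly $\alpha$ and $j$ complete rounds of the first branch. Let $V_w$ enable $(a_{j+1},j\bmod H)$ at position $j\le m$, and no other controllable event anywhere. It is finite-state and nonblocking.

Damage requires the real event $\beta$. Suppose that $j$ real rounds have followed $\beta$. The plant can continue only if the supervisor's position is congruent to $j$ modulo $H$. Otherwise the run stops, and the attacker receives no further input. We claim that whenever the plant continues, the position equals $j$.

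In case 2 this follows by counting occurrences of $\tau$. In case 1, the position after $\beta$ is at most $(n-1)/2<H$, so it must be $0$. A real round has three events and a forged round has two. During a real round the position therefore advances by at most $3n/2<H$. The advance must be congruent to $1$, so it equals $1$.

Thus every damaging run executes exactly the letters of $w\#$, and
$$\rho(V_w)\le\tfrac12\bigl(1-\mathrm{acc}(w)\bigr).\tag{1}$$

*From a supervisor to a word.* Let $V$ be nonblocking. Consider the attack that renames $\beta$ to $\alpha$, erases the events of $Y$, and passes everything else. It is $1$-bounded and respects $\tau$. It is covert, because it maps each attacked run to a normal run of the first branch.

Let $\lambda(w)$ be the probability that the unattacked loop spells $w\#$, given $\alpha$. The states $s_i$ and $(y,i)$ offer the same events with the same weights, and the supervisor is not told the states in $Y$. The attacked run that starts with $\beta$, spells $a_1\cdots a_m\#$ and visits $y_1,\dots,y_m$ therefore has probability
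$$\tfrac12\,\lambda(a_1\cdots a_m)\prod_{j=1}^m M_{a_j}(y_{j-1},y_j).$$
Summing over the damaging runs gives
$$\rho(V)\ge\tfrac12\sum_{w}\lambda(w)\bigl(1-\mathrm{acc}(w)\bigr).\tag{2}$$

The only marker state of the first branch is $\mathsf{ok}$. Nonblockingness therefore gives $\lambda(w)>0$ for some $w$. If $V$ is finite-state, that branch is a finite Markov chain in which $\mathsf{ok}$ is always reachable, so $\sum_w\lambda(w)=1$.

By (1) and (2), a finite-state nonblocking supervisor with risk below $1/4$ exists exactly when $\mathrm{acc}(w)>1/2$ for some $w$. This proves undecidability.

Finally, take the one-letter automaton that moves to an absorbing accepting state with probability $1/2$ at each step, so that $\mathrm{acc}(w)=1-2^{-|w|}$. By (1), the infimum of the risk is $0$. By (2), every nonblocking supervisor has positive risk. ∎

## References

[1] R. Su. On decidability of existence of nonblocking supervisors resilient to smart sensor attacks. arXiv:2009.02626, 2020.

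[2] P. J. Ramadge and W. M. Wonham. Supervisory control of a class of discrete event processes. *SIAM J. Control Optim.* 25, 1987.

[3] M. Wakaiki, P. Tabuada and J. P. Hespanha. Supervisory control of discrete-event systems under attacks. arXiv:1701.00881.

[4] Y. Wang, A. K. Bozkurt, N. Smith and M. Pajic. Attack-resilient supervisory control of discrete-event systems: a finite-state transducer approach. arXiv:1904.03264.

[5] R. Meira-Góes, S. Lafortune and H. Marchand. Synthesis of supervisors robust against sensor deception attacks. *IEEE Trans. Automatic Control* 66, 2021.

[6] F. Lin, C. Wang, J. Chen and X. Yin. Deterministic and nonblocking supervisory control of discrete event systems under cyber attacks. arXiv:2605.25807, 2026.

[7] R. Su. Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations. *Automatica* 94, 2018.

[8] R. Meira-Góes, E. Kang, R. H. Kwong and S. Lafortune. Synthesis of sensor deception attacks at the supervisory layer of cyber-physical systems. *Automatica* 121, 2020.

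[9] R. Meira-Góes, R. Kwong and S. Lafortune. Synthesis of sensor deception attacks for systems modeled as probabilistic automata. *American Control Conference*, 2019.

[10] L. Lin, Y. Zhu and R. Su. Towards bounded synthesis of resilient supervisors against actuator attacks. arXiv:1903.08358.

[11] R. Tai, L. Lin and R. Su. On decidability of existence of fortified supervisors against covert actuator attackers. arXiv:2307.15972.

[12] S. Miyano and T. Hayashi. Alternating finite automata on ω-words. *Theoretical Computer Science* 32, 1984.

[13] K. Chatterjee and L. Doyen. Partial-observation stochastic games: how to win when belief fails. arXiv:1107.2141.

[14] J. Marcinkowski and T. Truderung. Optimal complexity bounds for positive LTL games. *Computer Science Logic*, 2002.

[15] C. St. J. A. Nash-Williams. On well-quasi-ordering infinite trees. *Proc. Cambridge Philos. Soc.* 61, 1965.

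[16] R. Laver. On Fraïssé's order type conjecture. *Annals of Mathematics* 93, 1971.

[17] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.

[18] W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, vol. 3, Springer, 1997.

[19] E. W. Mayr. An algorithm for the general Petri net reachability problem. *SIAM J. Computing* 13, 1984.

[20] C. Baier and J.-P. Katoen. *Principles of Model Checking*, Section 10.6. MIT Press, 2008.

[21] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[22] H. Gimbert and Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*, 2010.
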